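\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\var}{var}

\title{A Short Proof of the Regret Rate of Robbins' Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brown, Greenshtein and Ritov showed that, for bounded priors that do not collapse to zero, Robbins' estimator of Poisson means has total regret of exact order $(\log\nu/\log\log\nu)^2$, where $\nu$ is the expected sample size. We give a short proof of both bounds. Shifting a count by one removes the random denominator of the estimator and leaves only a variance to compute. The upper bound is then a single power series, and the lower bound an arithmetic sum. The same shift also handles a fixed sample size and yields the leading constant, which for a fixed prior is half the right endpoint of its support.
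\end{abstract}

\section{Introduction}

Let $(\Lambda_i,Y_i)$, $i=1,2,\dots$, be independent copies of a pair $(\Lambda,Y)$, where $\Lambda\sim G$ and, given $\Lambda$, $Y\sim Po(\Lambda)$. The counts $Y_1,\dots,Y_M$ are observed and their means are to be estimated. The sample size $M$ is independent of the pairs. A rule $\delta$, which may depend on all the observations, has total risk
$$r(G,\delta)=E\sum_{i=1}^M\bigl(\delta(Y_i)-\Lambda_i\bigr)^2 .$$

Write $P(y)=\int e^{-\lambda}\lambda^y\,dG(\lambda)/y!$ for the marginal probabilities of $Y$. The risk is minimized by the Bayes rule
\begin{equation}\label{bayes}
\delta^G(y)=E(\Lambda\mid Y=y)=(y+1)\frac{P(y+1)}{P(y)} .
\end{equation}
For unknown $G$, Robbins (1956) proposed
$$\hat\delta(y)=(y+1)\frac{N_{y+1}}{N_y},\qquad N_y=\#\{i\le M: Y_i=y\}.$$
This rule is evaluated only at observed values, where $N_y\ge1$. Its \emph{regret} is
$$R=r(G,\hat\delta)-r(G,\delta^G).$$

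Brown, Greenshtein and Ritov (2013, Theorem 1) found that, when $M\sim Po(\nu)$, the regret is of exact order $(\log\nu/\log\log\nu)^2$ along any sequence of uniformly bounded priors that keep some mass away from zero. Our aim is a simpler proof of their theorem. The idea is that each value $y$ that is expected to appear in the sample contributes about $\delta^G(y)\bigl(y+1+\delta^G(y)\bigr)$ to the regret, however often it appears.

\medskip
{\bf Example 1:} Let $G$ be concentrated at $10$ and let $M=500$. The values with expected frequency at least one are $2,\dots,19$, and $\sum_{y=2}^{19}10(y+11)=3870$. The simulated regret reported for this case by Brown, Greenshtein and Ritov is $4335$.
\medskip

The upper bound has since been extended in several directions. Polyanskiy and Wu (2021, Appendix C) proved it for a fixed sample size, following the original strategy and repairing one of its steps. Kang, Polyanskiy and Teh (2026) treated the estimation of powers of $\Lambda$. Jana, Polyanskiy, Teh and Wu (2023) obtained the same rate for a monotone variant by empirical process methods. Brick, Han, Mart\'{\i}nez Le\'on and Shen (2026) obtained it for a clipped variant, and for Robbins' rule itself with nonrandom means. Polyanskiy and Wu also proved a matching minimax lower bound. That bound concerns the worst prior, so it does not give the lower half of the theorem, which holds even for a point mass.

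Section \ref{sec:main} states the theorem, proves it in three steps, and compares the argument with earlier ones. Section \ref{sec:fixed}, which is not needed for that proof, treats a fixed sample size and finds the leading constant.

\section{The order of the regret}\label{sec:main}

We work in the triangular array of Brown, Greenshtein and Ritov. At stage $k$ the prior is $G=G^k$, and $M\sim Po(\nu)$ with $\nu=\nu^k\to\infty$. The counts $N_y$ are then independent Poisson variables with means $\theta_y=\nu P(y)$. Their standing assumption that the supports are uniformly bounded is written into the statement below; Remark 1 shows that it cannot be omitted. Put
$$t=\log\nu,\qquad L=\frac{\log\nu}{\log\log\nu},\qquad\text{so that}\quad e^t=t^L=\nu .$$

\begin{theorem}\label{main}
Let all the $G^k$ be supported in a bounded interval $[0,b]$. Assume that, for some $0<\lambda_1<\lambda_2<\infty$,
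$$\liminf_k G^k\bigl((\lambda_1,\infty)\bigr)>0,\qquad \liminf_k G^k\bigl([0,\lambda_2)\bigr)=1 .$$
Then $0<\liminf_k R/L^2\le\limsup_k R/L^2<\infty$.
\end{theorem}

In the proof $k$ is large, so that $t>1$ and $G$ is not concentrated at $0$. In particular, all the $\theta_y$ are positive. We abbreviate $\delta_y=\delta^G(y)$ and $\sigma_y^2=\delta_y(y+1+\delta_y)$, and write $E[X;A]$ for $E(X1_A)$.

\subsection{Step 1: The contribution of one value}

Let $W_y=(y+1)N_{y+1}-\delta_yN_y$. Given the observations, $\Lambda_i$ has mean $\delta^G(Y_i)$. Therefore
$$R=E\sum_{i=1}^M\bigl(\hat\delta(Y_i)-\delta^G(Y_i)\bigr)^2=\sum_{y=0}^\infty R_y,
\qquad R_y=E\Bigl[\frac{W_y^2}{N_y};\,N_y\ge1\Bigr].$$
By \eqref{bayes}, $(y+1)\theta_{y+1}=\delta_y\theta_y$, and so
\begin{equation}\label{moments}
EW_y=0,\qquad EW_y^2=\theta_y\sigma_y^2,\qquad \var(W_y\mid N_y)=\theta_y(y+1)\delta_y .
\end{equation}
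Now use $\theta_y\Pr(N_y=j)=(j+1)\Pr(N_y=j+1)$, with $N_{y+1}$ held fixed. Replacing $N_y$ by $N_y-1$ turns $W_y$ into $W_y+\delta_y$, hence
\begin{equation}\label{shift}
\theta_yR_y=E\Bigl[\frac{N_y}{N_y-1}\,(W_y+\delta_y)^2;\,N_y\ge2\Bigr].
\end{equation}
The fraction lies between $1$ and $2$, and this gives
\begin{equation}\label{cell}
(y+1)\,\delta_y\Pr(N_y\ge2)\ \le\ R_y\ \le\ 4\sigma_y^2\min(1,\theta_y).
\end{equation}
For the left inequality, replace the fraction by $1$ and use $E[(W_y+\delta_y)^2\mid N_y]\ge\var(W_y\mid N_y)$. For the right inequality when $\theta_y\ge1$, replace it by $2$ to get $R_y\le2\sigma_y^2+2\delta_y^2/\theta_y\le4\sigma_y^2$. When $\theta_y<1$, the definition of $R_y$ already gives $R_y\le EW_y^2=\theta_y\sigma_y^2$.

\subsection{Step 2: The upper bound}

For every $s\ge1$,
\begin{equation}\label{pgf}
s^yP(y)\le Es^Y=Ee^{(s-1)\Lambda}\le e^{bs}.
\end{equation}
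Taking $s=t$ gives $\theta_y\le e^{(1+b)t}t^{-y}$. Since $0<1/t<1$,
$$\min(1,\theta_y)\le\theta_y^{1/t}\le e^{1+b}e^{-y/L}.$$
Also $\delta_y\le b$, so $\sigma_y^2\le b(1+b)(y+1)$. With $C=4b(1+b)e^{1+b}$, summing \eqref{cell} yields
$$R\le C\sum_{y=0}^\infty(y+1)e^{-y/L}=\frac{C}{(1-e^{-1/L})^2}\le C(1+L)^2 .$$

\subsection{Step 3: The lower bound}

By assumption there is an $\epsilon>0$ with $G((\lambda_1,\lambda_2))\ge\epsilon$ for all large $k$. With $\gamma=\epsilon e^{-\lambda_2}$,
\begin{equation}\label{my}
m_y:=y!\,P(y)=\int\lambda^ye^{-\lambda}\,dG(\lambda)\ge\gamma\lambda_1^y .
\end{equation}
By the Cauchy--Schwarz inequality, $\delta_y=m_{y+1}/m_y$ is nondecreasing. Thus $\delta_y\ge\delta_0\ge P(1)\ge\gamma\lambda_1$.

Eventually $L\le\lambda_1t$. Then $y!\le(\lambda_1t)^y$ for $y\le L$, and \eqref{my} gives
\begin{equation}\label{big}
\theta_y\ge\gamma\nu t^{-y}=\gamma\nu^{1-y/L},\qquad 0\le y\le L .
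\end{equation}
In particular, for all $y\le L/2$ we have $\theta_y\ge\gamma\sqrt\nu$, so that $\Pr(N_y\ge2)\ge1/2$ once $k$ is large. By \eqref{cell},
$$R\ge\frac{\gamma\lambda_1}{2}\sum_{0\le y\le L/2}(y+1)\ge\frac{\gamma\lambda_1}{16}\,L^2 .$$
This proves Theorem \ref{main}. \qed

\subsection{Discussion}

The decomposition of $R$ according to the value of $y$, and the use of the monotonicity of $\delta^G$, come from Brown, Greenshtein and Ritov. They go on to expand the square. This produces terms of order $\nu$ that must cancel, and so calls for both a first and a second order estimate of $E[1/N_y;N_y\ge1]$. Two series result. Each is cut where $\theta_y$ is of order one, and the cut is located by inverting the Poisson tail. The later proof of Kang, Polyanskiy and Teh also uses a cutoff and separate tail bounds.

Here the square is kept whole, so nothing has to cancel, and the one identity \eqref{shift} serves both bounds. No inverse moment is estimated. The upper bound needs no cutoff or separate tail sum, and neither bound needs Stirling's formula.

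The individual devices are classical. The shift is the Poisson identity of Chen (1975) and Hudson (1978), which also underlies the familiar formula for $E(N_y+1)^{-1}$. The centered variables $W_y$ are, up to normalization, the coefficients of the linear term in the least squares analysis of Brick et al.\ (2026, equation (2.16)). Inequality \eqref{pgf} is Chernoff's bound, and replacing $\min(1,x)$ by a small power of $x$ is a standard trick, used for example by Gallager (1965).

\section{Fixed sample size and the leading constant}\label{sec:fixed}

The fraction in \eqref{shift} is close to $1$ when $N_y$ is large. Using this in place of the bounds $1$ and $2$ gives a sharper result, which we have not seen stated elsewhere.

\begin{theorem}\label{sharp}
Let the priors be as in Theorem \ref{main}. Let either $M\sim Po(\nu)$, or $M=\nu$ be a nonrandom integer. Then
$$\frac{\lambda_1}{2}\le\liminf_k\frac{R}{L^2}\le\limsup_k\frac{R}{L^2}\le\frac b2 .$$
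In particular, if $G$ is fixed and the largest point of its support is $b\in(0,\infty)$, then $R/L^2\to b/2$.
\end{theorem}

\begin{proof}
If $M$ is nonrandom, let a superscript $+$ refer to a sample of size $\nu+1$. If $M$ is Poisson, let it refer to the original sample. Put $\theta_y^+=E^+N_y\ge\theta_y$. Both the multinomial and the Poisson probabilities satisfy
$$\theta_y^+\Pr(N_y=j,\,N_{y+1}=l)=(j+1)\,{\Pr}^+(N_y=j+1,\,N_{y+1}=l).$$
Moreover, $W_y$ is a sum over the observations of i.i.d.\ terms with mean $0$ and variance $P(y)\sigma_y^2$. Hence $EW_y^2=\theta_y\sigma_y^2$, and
\begin{equation}\label{shift2}
\begin{split}
\theta_y^+R_y&=E^+\Bigl[\frac{N_y}{N_y-1}(W_y+\delta_y)^2;\,N_y\ge2\Bigr],\\
E^+(W_y+\delta_y)^2&=\theta_y^+\sigma_y^2+\delta_y^2 .
\end{split}
\end{equation}
The right inequality of \eqref{cell} follows as in Step 1. Inequalities \eqref{pgf}--\eqref{big} involve only $G$ and $\nu$, so they remain valid. Fix $c\in(0,1)$ and consider three ranges of $y$.

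For $y\le cL$, \eqref{big} gives $\theta_y\ge\gamma\nu^{1-c}$. For Poisson and binomial counts alike,
$${\Pr}^+(N_y\le t)\le e^tE^+e^{-N_y}\le\nu e^{-\theta_y/2},$$
which tends to zero faster than any power of $\nu$. Since $|W_y+\delta_y|$ is at most $L+1+b$ times one plus the sample size, $E^+(W_y+\delta_y)^4$ is bounded by a power of $\nu$. By the Cauchy--Schwarz inequality, $E^+[(W_y+\delta_y)^2;N_y\le t]\to0$ uniformly in this range. On $\{N_y>t\}$ the fraction in \eqref{shift2} lies between $1$ and $t/(t-1)$. Consequently, uniformly in $y\le cL$,
$$R_y=(1+o(1))\sigma_y^2+o(1)=(y+1)\delta_y+o(L).$$
By monotonicity and \eqref{my},
$$\delta_y^{\,y+1}\ge\delta_0\cdots\delta_y=m_{y+1}/m_0\ge\gamma\lambda_1^{y+1}.$$
Thus $\gamma^{1/(y+1)}\lambda_1\le\delta_y\le b$, and
$$\frac{c^2\lambda_1}{2}+o(1)\le\frac1{L^2}\sum_{y\le cL}R_y\le\frac{c^2b}{2}+o(1).$$

For $cL<y\le L/c$ we use $R_y\le4b(1+b)(y+1)$. These values contribute at most $2b(1+b)(c^{-2}-c^2+o(1))L^2$.

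For $y>L/c$ we use \eqref{cell}, together with \eqref{pgf} at $s=L$. Since $L=o(\log\nu)$ and $L\log L\sim\log\nu$, these values contribute at most
$$4b(1+b)\,\nu e^{bL}\sum_{y>L/c}(y+1)L^{-y}=\nu^{1-1/c+o(1)}\to0 .$$

Add the three contributions, let $k\to\infty$, and then let $c\uparrow1$. For a fixed $G$, every $\lambda_1\in(0,b)$ is admissible, which gives the last assertion.
\end{proof}

\bigskip
{\bf Remarks:}
\begin{enumerate}
\item The two limit conditions of Theorem \ref{main} do not imply the upper bound without the standing assumption on the supports. Let $G^k$ put mass $1-1/k$ at $1$ and mass $1/k$ at $k$, and let $\nu=k^2$. Both conditions hold with $\lambda_1=1/2$ and $\lambda_2=2$. From $k!\le e\,k^{k+1/2}e^{-k}$ we get $P(k)\ge1/(ek^{3/2})$. Hence $\theta_k\to\infty$ and $\Pr(\Lambda=1\mid Y=k)\le k^{3/2}/k!\to0$, so $\delta_k\sim k$. The left inequality of \eqref{cell} at $y=k$ then gives $R\ge(1+o(1))\nu$. The lower bound in Step 3, on the other hand, makes no use of $b$.

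\item The limit in Theorem \ref{sharp} should not be used as a numerical approximation at moderate sample sizes. In Example 1, $bL^2/2$ is only about $58$. The sum of $\sigma_y^2$ over the values with $\theta_y\ge1$, computed there, is much closer to the simulated regret.
\end{enumerate}

\vspace{3ex}
\noindent{\bf\Large References}

\begin{list}{}{\setlength{\itemindent}{-1em}\setlength{\itemsep}{0.4em}}
\item Brick, X., Han, Y., Mart\'{\i}nez Le\'on, U. and Shen, Y. (2026). Poisson empirical Bayes via Stein's unbiased risk estimation. arXiv:2612.48985.
\item Brown, L. D., Greenshtein, E. and Ritov, Y. (2013). The Poisson compound decision problem revisited. {\it J. Amer. Statist. Assoc.} {\bf 108}, 741--749. arXiv:1006.4582.
\item Chen, L. H. Y. (1975). Poisson approximation for dependent trials. {\it Ann. Probab.} {\bf 3}, 534--545.
\item Gallager, R. G. (1965). A simple derivation of the coding theorem and some applications. {\it IEEE Trans. Inform. Theory} {\bf 11}, 3--18.
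\item Hudson, H. M. (1978). A natural identity for exponential families with applications in multiparameter estimation. {\it Ann. Statist.} {\bf 6}, 473--484.
\item Jana, S., Polyanskiy, Y., Teh, A. and Wu, Y. (2023). Empirical Bayes via ERM and Rademacher complexities: the Poisson model. arXiv:2307.02070.
\item Kang, B., Polyanskiy, Y. and Teh, A. (2026). Function estimation in the empirical Bayes setting. arXiv:2601.18689.
\item Polyanskiy, Y. and Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.
\item Robbins, H. (1956). An empirical Bayes approach to statistics. {\it Proc. Third Berkeley Symp. Math. Statist. Probab.} {\bf 1}, 157--163.
\end{list}

\end{document}
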